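# Empirical processes in survey sampling: what second order inclusion probabilities guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the classes of functions over which a survey sample is uniformly accurate when the design is constrained only through its first and second order inclusion probabilities. In the iid superpopulation model, consider the non-informative designs with inclusion probabilities bounded away from zero and Horvitz-Thompson variances uniformly of order $1/N$. For a countable class with a square integrable envelope, the Horvitz-Thompson process is asymptotically tight under all these designs if and only if the class is Donsker and its regression functions on the auxiliary variable lie in a Hilbert-Schmidt ellipsoid.

For fixed populations of unrestricted size and any uniformly bounded class, we then compute, up to universal constants, the minimax uniform risk under the least favorable design of effective size $n$. The lower bound holds for all estimators, and Hájek's estimator attains the rate. The risk is $O(n^{-1/2})$ exactly when the class is, modulo constants, bounded in a reproducing kernel Hilbert space with bounded kernel. Its order is $n^{-1/2}(\log n)^d$ for distribution functions on $\mathbb R^d$ and $n^{-1/(d+1)}$ for half-spaces when $d\ge2$. For one class of VC dimension two, it does not tend to zero.

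**Keywords:** survey sampling; Donsker classes; Hilbert-Schmidt operators; bracketing; minimax risk

## 1 Introduction

The precision of a survey design is usually described by its first and second order inclusion probabilities, which determine the variance of every Horvitz-Thompson estimator. Inference on distribution functions or M-estimators requires more: the sample must be accurate simultaneously over a class of functions $\mathcal F$. This paper identifies the classes for which the first kind of guarantee implies the second, and measures what is lost for the others.

Lin (2000) pointed out the lack of a general theory of tightness for Horvitz-Thompson processes. Most subsequent results use the fine structure of the design. Breslow and Wellner (2007) rely on exchangeability within strata. Bertail, Chautru and Clémençon (2017), whose framework is our starting point, pass from Poisson sampling to rejective sampling and then to designs close to it in total variation; see also Pasquazzi (2019). Boistard et al. (2017) treat the univariate distribution function under conditions on inclusion probabilities up to order four. Han and Wellner (2021) asked for an approach that is not tied to a design, and proposed that finite-dimensional convergence should suffice for Donsker classes. As for optimality, Chen et al. (2020) and Aronow and Lopatto (2026) study worst-case risk under general designs, for a mean or total estimated by weighted or unbiased estimators.

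We prove two main results. The first is a necessary and sufficient condition for a class to be tight under all designs satisfying a second order regularity assumption. It shows exactly when the principle of Han and Wellner holds for these designs. The answer depends on how much the auxiliary variable reveals about the study variable. The second is a non-asymptotic formula, sharp up to universal constants for every uniformly bounded class, for the uniform accuracy that a bound on Horvitz-Thompson variances guarantees. Its key step converts a random measure with small covariance into a design under which no estimator can correct the resulting error.

Several ingredients are borrowed. The logarithmic loss for partial sums of uncorrelated variables goes back to Rademacher and Menshov. Narayanan (2018) obtained it for pairwise independent signs, by biasing independent signs and canceling their correlations in a mixture, and we use the same scheme. The duality between moment constraints and sandwiching appears for polynomials in Bazzi (2009). Hilbert space factorizations play a comparable role in local privacy (Edmonds et al., 2020). Chen (2026) used finite planes to show that second order inclusion probabilities do not determine scalar limit laws.

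Section 2 sets out the framework and Section 3 introduces the processes and risks under study. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 Background and Preliminaries

We write $Qg=\int g\,dQ$, also for vector-valued $g$, and $\|Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf|$. Hilbert norms and operator norms are denoted by $\|\cdot\|$, and the positive semidefinite order by $\preceq$.

### 2.1 Survey designs

#### 2.1.1 Effective sample size

A design $R$ is the law of a random subset $S$ of $\{1,\dots,N\}$. Set $\epsilon_i=\mathbb I\{i\in S\}$, $\pi_i=\mathbb E\epsilon_i>0$ and $\pi_{ij}=\mathbb E\epsilon_i\epsilon_j$. Let $\rho_R\ge0$ be the smallest number such that
$$
\operatorname{Var}\Big(\frac1N\sum_{i=1}^N\frac{\epsilon_i}{\pi_i}y_i\Big)\le\rho_R^2\,\frac1N\sum_{i=1}^Ny_i^2\qquad\text{for all }y\in\mathbb R^N. \tag{1}
$$
It depends only on the $\pi_i$ and $\pi_{ij}$. We call $\rho_R^{-2}$ the *effective size* of the design.

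**Example 2.1 – *Negatively correlated designs.*** Suppose that $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$, as in Poisson, stratified, rejective and Rao-Sampford sampling. The covariance matrix $\Gamma$ of $(\epsilon_i)$ then satisfies $y^\top\Gamma y+|y|^\top\Gamma|y|\le2\sum_i\Gamma_{ii}y_i^2$. Hence $\rho_R^2\le2/(N\min_i\pi_i)$.

#### 2.1.2 Superpopulation and auxiliary information

In the superpopulation model, the pairs $(X_i,W_i)$ are iid in a product $\mathcal X\times\mathcal W$ of standard Borel spaces. The study variable $X$ has law $\mathbb P$. The auxiliary variable $W$ has law $\mu$ and is known for every unit. A design is *non-informative* if the conditional law of $S$ given all the pairs is a measurable function of $(W_1,\dots,W_N)$. Inclusion probabilities refer to this conditional law.

**Assumption 2.1** The designs $R_N$ are non-informative, and there are constants $\pi_\star>0$ and $D<\infty$ such that, almost surely and for all $N$, $\min_i\pi_i\ge\pi_\star$ and $N\rho_{R_N}^2\le D$.

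Such a sequence of designs is called *regular*.

### 2.2 Classes of functions

The limit theorems use the following assumption, in which countability serves to avoid measurability questions.

**Assumption 2.2** The class $\mathcal F$ consists of countably many measurable functions and has an envelope $H\in L_2(\mathbb P)$.

#### 2.2.1 Hilbert-Schmidt classes

For $\mathcal G\subset L_2(\mu)$, define
$$
\tau_\mu(\mathcal G)=\inf_\varphi\big(\mu\|\varphi\|^2\big)^{1/2}.
$$
The infimum is over the measurable maps $\varphi$ into $\ell_2$ such that each $g\in\mathcal G$ equals $\langle u,\varphi\rangle$ almost everywhere for some $\|u\|\le1$. We call $\mathcal G$ *Hilbert-Schmidt* if $\tau_\mu(\mathcal G)<\infty$. Diagonalizing $\mu(\varphi\otimes\varphi)$ shows that this means
$$
\mathcal G\subset\Big\{\sum_ku_k\sqrt{\lambda_k}\,e_k:\ \sum_ku_k^2\le1\Big\},\qquad (e_k)\text{ orthonormal},\quad\sum_k\lambda_k<\infty. \tag{2}
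$$

#### 2.2.2 Hilbertian brackets

Let $\mathcal F$ be a uniformly bounded class on an arbitrary set $\mathcal X$, and put $\Delta=\sup_{f,x,y}|f(x)-f(y)|$. Let $P$ be a finitely supported probability measure and $\varphi$ a map from its support into $\ell_2$. Set
$$
\beta_P(\varphi)=\sup_{f\in\mathcal F}\ \inf\big\{P(g^+-g^-):\ g^-\le f\le g^+\text{ on the support of }P\big\},
$$
where $g^-$ and $g^+$ range over the functions $c+\langle u,\varphi\rangle$ with $c\in\mathbb R$ and $\|u\|\le1$. Define
$$
\Phi_P(\rho)=\inf_\varphi\Big\{\rho\,\big(P\|\varphi\|^2\big)^{1/2}+\beta_P(\varphi)\Big\},\qquad\Phi(\rho)=\sup_P\Phi_P(\rho).
$$
In classical bracketing, the cost of a family of brackets depends on their number. Here it is the size of an ellipsoid containing their endpoints.

Finally, $\mathcal F$ is *Hilbertian with constant $\gamma$* if there is a map $\varphi$ from $\mathcal X$ into a Hilbert space, with $\sup_x\|\varphi(x)\|\le\gamma<\infty$, such that every $f\in\mathcal F$ has the form $c+\langle u,\varphi\rangle$ with $\|u\|\le1$.

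## 3 Empirical processes built from survey data

### 3.1 The Horvitz-Thompson process

Let $\mathbb P_N=N^{-1}\sum_i\delta_{X_i}$ and $\mathbb P_N^\pi=N^{-1}\sum_i(\epsilon_i/\pi_i)\delta_{X_i}$. With $a_i=\epsilon_i/\pi_i-1$, the Horvitz-Thompson process is
$$
\mathbb G_Nf=\sqrt N(\mathbb P_N^\pi-\mathbb P_N)f=\frac1{\sqrt N}\sum_{i=1}^Na_if(X_i).
$$
Introduce the regression functions
$$
m_f(w)=\mathbb E(f(X)\mid W=w),\qquad\mathcal M=\{m_f:f\in\mathcal F\},
$$
and write $\mathbb Z_Nh=N^{-1/2}\sum_ia_ih(W_i)$. Then
$$
\mathbb G_Nf=\frac1{\sqrt N}\sum_{i=1}^Na_i\big(f(X_i)-m_f(W_i)\big)+\mathbb Z_Nm_f. \tag{3}
$$
Limit statements about $\mathbb G_N$ refer to the joint law of the population and the sample.

### 3.2 Alternative estimators and minimax risk

Hájek's estimator $\widehat{\mathbb P}_N$ is $\mathbb P_N^\pi$ divided by its total mass. If $S$ is empty, it is an arbitrary fixed probability measure. A general estimator $T$ maps the sampled labels and their values to a real function on $\mathcal F$, and may use full knowledge of the design.

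Regarding the population as fixed, define
$$
\mathcal R(R)=\inf_T\ \sup_{(X_1,\dots,X_N)\in\mathcal X^N}\mathbb E_R\|T-\mathbb P_N\|_{\mathcal F},\qquad
\mathcal R^*(\rho)=\sup_{R:\ \rho_R\le\rho}\mathcal R(R).
$$
The last supremum is over all population sizes. Thus $\mathcal R^*(n^{-1/2})$ is the best uniform accuracy that effective size $n$ guarantees.

## 4 Main results

### 4.1 Limit theory for regular designs

**Theorem 4.1 – Tightness under all regular designs.** *Under Assumption 2.2, the following statements are equivalent.*

i) *For every regular sequence of designs, $\mathbb G_N$ is asymptotically tight in $\ell^\infty(\mathcal F)$.*

ii) *For every regular sequence under which the finite-dimensional distributions of $\mathbb G_N$ have Gaussian limits, $\mathbb G_N$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit.*

iii) *The class $\mathcal F$ is $\mathbb P$-Donsker and the class $\mathcal M$ is Hilbert-Schmidt in $L_2(\mu)$.*

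*Moreover, suppose that $\mathcal M$ is not Hilbert-Schmidt. Let $0<\pi_\star\le1/2$ and let $p:\mathcal W\to[\pi_\star,1-\pi_\star]$ be measurable. Then there is a regular sequence of designs such that:*

a) *its inclusion probabilities of orders one, two and three are those of Poisson sampling with probabilities $p(W_i)$;*

b) *the finite-dimensional distributions of $(\mathbb G_N,\sqrt N(\mathbb P_N-\mathbb P))$ have the same Gaussian limits as under that Poisson design;*

c) *$\|\mathbb G_N\|_{\mathcal F}\to\infty$ in probability.*

Under iii), a functional limit theorem reduces to a question about the auxiliary variable alone.

**Corollary 4.1 – Form of the limit.** *Suppose that Assumptions 2.1 and 2.2 and condition iii) hold, with $\pi_i=p(W_i)$. If $(\mathbb Z_Nm_f)_{f\in\mathcal F}$ converges to a process $\mathbb Z$ in finite-dimensional distribution, then $\mathbb G_N\Rightarrow\mathbb Z+\mathbb G_0$ in $\ell^\infty(\mathcal F)$. Here $\mathbb G_0$ is a centered Gaussian process, independent of $\mathbb Z$, with covariance*
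$$
\mathbb E\Big[\Big(\frac1{p(W)}-1\Big)\operatorname{Cov}\big(f(X),g(X)\mid W\big)\Big].
$$

**Example 4.1 – *Finite mean square contingency.*** Suppose that $(X,W)$ has a square integrable density $k$ with respect to $\mathbb P\otimes\mu$. Then $m_f(w)=\langle f,k(\cdot,w)\rangle_{L_2(\mathbb P)}$, so $\mathcal M$ is Hilbert-Schmidt. Every Donsker class satisfying Assumption 2.2 is therefore tight under every regular sequence. This covers finite $\mathcal W$, independent $X$ and $W$, and nondegenerate Gaussian pairs.

**Example 4.2 – *Linear model.*** Let $X=V+e$, where $V=\theta^\top W$ is integrable and $e$ is independent of $W$ with density $q\in L_2(\mathbb R)$. Let $\mathcal F$ consist of the indicators of $(-\infty,t]$, $t\in\mathbb Q$. The regression functions are $\Pr(e\le t)-\int_0^Vq(t-r)\,dr$. They are inner products of bounded vectors of $\mathbb R\oplus L_2(\mathbb R)$ with a vector of squared norm $1+|V|$. Hence iii) holds.

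**Remark 4.1** If instead $X=W$ is uniform on $[0,1]$, the same class is not Hilbert-Schmidt (Appendix A.6). Properties a) to c) then show that Theorem 3.2 in the preprint version of Han and Wellner (2021) needs an additional hypothesis. That paper is also revisited in a recent comment (arXiv:2612.07735).

### 4.2 The minimax rate for an arbitrary bounded class

**Theorem 4.2 – Uniform accuracy at a given effective size.** *Let $\mathcal F$ be uniformly bounded and $0<\rho\le1$. Then*
$$
\tfrac1{25}\,\Phi(\rho)\le\mathcal R^*(\rho)\le2\,\Phi(\rho).
$$
*More precisely:*

i) *For every design with $\rho_R\le\rho$ and every population,*
$$
\mathbb E_R\|\widehat{\mathbb P}_N-\mathbb P_N\|_{\mathcal F}\le\Phi_{\mathbb P_N}(\rho)+\rho\Delta/2\le2\Phi(\rho).
$$

ii) *For some $N$, there is a design $R$ of fixed size $n=\lceil2/\rho^2\rceil$, with equal inclusion probabilities, such that $\mathcal R(R)\ge\Phi(\rho)/25$. Under this design, every sample mean has at most twice the variance it has under $n$ uniform draws with replacement. In particular, $\rho_R\le\rho$.*

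Consequently, estimation that is consistent uniformly over $\mathcal F$ and over populations is possible under every sequence of designs with $\rho_R\to0$ if and only if $\Phi(0+)=0$.

The proof has two steps. Call a random probability measure $Q$ on the support of $P$ a *$\rho$-perturbation* of $P$ if
$$
\mathbb E\big[((Q-P)g)^2\big]\le\rho^2Pg^2\qquad\text{for all }g.
$$

**Lemma 4.1 – Duality.** *Let $\mathcal F$ be uniformly bounded, $P$ finitely supported and $\rho>0$. Every $\rho$-perturbation satisfies $\mathbb E\|Q-P\|_{\mathcal F}\le\Phi_P(\rho)$. Conversely,*
$$
\Phi_P(\rho)\le(1+\sqrt2)\sup_Q\mathbb E\|Q-P\|_{\mathcal F},
$$
*where the supremum is over the $\rho$-perturbations taking finitely many values.*

A perturbation describes a way in which the sample distribution can be wrong. This alone gives no minimax bound, since an estimator might detect the error from the labels and correct it. The second step removes that possibility.

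**Lemma 4.2 – Concealing a perturbation.** *Let $\mathcal F$ be uniformly bounded. Let $Q$ be a random probability measure on a finite subset of $\mathcal X$, with finitely many values and mean $\bar P$. Let $n\ge1$ be an integer, and suppose that $\operatorname{Var}(Qg)\le\lambda\operatorname{Var}_{\bar P}(g)$ for all $g$, where $\lambda<1/n$. For every $\eta>0$, there is an equal probability design $R$ of fixed size $n$ under which the variance of every sample mean is at most $2/n$ times the population variance, and*
$$
\mathcal R(R)\ge\tfrac12\,\mathbb E\|Q-\bar P\|_{\mathcal F}-\eta.
$$

### 4.3 Classes that keep the parametric rate

The designs of Lemma 4.2 have very small sampling fractions. The next result shows that the obstruction to the parametric rate is already present at sampling fraction one half.

**Theorem 4.3 – Characterization of the parametric rate.** *Let $\mathcal F$ be uniformly bounded.*

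i) *If $\mathcal F$ is Hilbertian with constant $\gamma$, then $\mathbb E_R\|\widehat{\mathbb P}_N-\mathbb P_N\|_{\mathcal F}\le2\gamma\rho_R$ for every design and population.*

ii) *If $\mathcal F$ is not Hilbertian, there are designs $R_N$, $N=4^m$, with the same inclusion probabilities up to order three as Bernoulli sampling with parameter $1/2$, such that $\sqrt N\,\mathcal R(R_N)\to\infty$.*

*In particular, $\mathcal R^*(\rho)=O(\rho)$ as $\rho\to0$ if and only if $\mathcal F$ is Hilbertian.*

### 4.4 Three VC classes

Under simple random sampling of size $n$, each class below is estimated with error $O(n^{-1/2})$. We write $\asymp_d$ for equality up to factors depending only on $d$.

**Corollary 4.2 – Exact orders.** *Let $n\ge2$.*

i) *For the indicators of the orthants $(-\infty,t]$, $t\in\mathbb R^d$, we have $\mathcal R^*(n^{-1/2})\asymp_dn^{-1/2}(\log n)^d$.*

ii) *For the indicators of closed half-spaces of $\mathbb R^d$, $d\ge2$, we have $\mathcal R^*(n^{-1/2})\asymp_dn^{-1/(d+1)}$.*

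iii) *For the indicators of lines in the plane over the algebraic closure of $\mathbb F_2$, a class of VC dimension two, we have $\mathcal R^*(n^{-1/2})\ge1/25$.*

## 5 Discussion

Theorem 4.1 separates two situations. If the regression class is Hilbert-Schmidt, tightness for a Donsker class follows from Assumption 2.1, with no coupling to Poisson sampling and no higher order condition. Otherwise, even exact Poisson inclusion probabilities up to order three are insufficient. This explains why fourth order conditions, or comparisons with rejective sampling, appear in earlier work.

Theorem 4.2 shows that, in the worst case over designs, no estimator improves on Hájek's by more than a constant factor. It does not say that a particular design is bad, or that Hájek's estimator is optimal under each design. Two questions are left open: the analogue of Theorem 4.1 for vanishing inclusion probabilities, and the exact minimax rate for a general non-Hilbertian class at a fixed sampling fraction.

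## Appendix – Technical details

We abbreviate van der Vaart and Wellner (1996) as VW.

### A.1 Two constructions

**Lemma A.1.** *Let $\mathcal G$ be bounded in $L_2(\mu)$, with $\tau_\mu(\mathcal G)>M>0$. There is a symmetric random function $\xi$, taking finitely many values, each a bounded function, such that*
$$
\mathbb E[(\mu(\xi h))^2]\le\mu h^2\ \text{ for all }h\in L_2(\mu),\qquad\sup_{g\in\mathcal G}|\mu(\xi g)|>M\ \text{ surely}.
$$

*Proof.* Put $|h|_*=\sup_{g\in\mathcal G}|\mu(hg)|$. Call a finite family $(h_k)$ admissible if $\sum_k(\mu(h_kh))^2\le\mu h^2$ for all $h$.

Suppose that $\sum_k|h_k|_*^2\le M^2$ for every admissible family. Pietsch's domination theorem (Diestel et al., 1995, Theorem 2.12) then gives a probability measure $\kappa$ on the unit ball of $L_2(\mu)$ such that $|h|_*^2\le M^2\int\langle v,h\rangle^2\kappa(dv)$ for all $h$. The right side is $\langle\Lambda h,h\rangle$ for a positive operator $\Lambda$ of trace at most $M^2$. Each $g\in\mathcal G$ is thus $\Lambda^{1/2}u$ with $\|u\|\le1$. Diagonalizing $\Lambda$ gives $\tau_\mu(\mathcal G)\le M$, a contradiction.

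Hence some admissible family has $L^2:=\sum_k|h_k|_*^2>M^2$. By truncating and slightly shrinking the $h_k$, we may take them bounded. Discard those with $|h_k|_*=0$. Let $\xi$ equal each of $\pm Lh_k/|h_k|_*$ with probability $|h_k|_*^2/(2L^2)$. ∎

Let $\xi$ take the values $\xi_k$ with probabilities $r_k$. Suppose that the averages of all products $\xi_k\xi_l$ over points $w_1,\dots,w_N$ converge to their $\mu$-means. Then
$$
\limsup_N\|\mathbb E_\xi\,vv^\top\|\le1,\qquad v=\big(\xi(w_i)/\sqrt N\big)_{i\le N}. \tag{4}
$$
Indeed, this is the norm of a Gram matrix converging to $(\sqrt{r_kr_l}\,\mu(\xi_k\xi_l))_{k,l}$, which has the same norm as $\sum_kr_k\,\xi_k\otimes\xi_k$.

**Lemma A.2.** *Let $0<\alpha<1$ and let $v$ be a symmetric random vector in $[-1,1]^N$ with $\|\mathbb Evv^\top\|\le\alpha/2$. Let $\mathcal L$ be the law of signs that, given $v$, are independent with means $v_i$. There is a law $\mathcal L'$ such that, under $(1-\alpha)\mathcal L+\alpha\mathcal L'$, the sign vector is symmetric and any three coordinates are independent and uniform.*

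*Proof.* Let $K$ be $\mathbb Evv^\top$ with its diagonal set to zero. It is a difference of two positive semidefinite matrices of norm at most $\alpha/2$, so $\|K\|\le\alpha/2$. Thus $C=-(1-\alpha)K/\alpha$ has norm at most $1/2$.

Following Krivine (1979), set $\Sigma=I+(\sin(\pi C_{ij}/2))_{i,j}$. The operator norm is submultiplicative for entrywise products, so $\|\Sigma-I\|\le\sinh(\pi/4)<1$. Let $\mathcal L'$ be the law of the signs of a $\mathcal N(0,\Sigma)$ vector. Its off-diagonal correlations are $(2/\pi)\arcsin\Sigma_{ij}=C_{ij}$. Those of the mixture are $(1-\alpha)K_{ij}+\alpha C_{ij}=0$. Odd moments vanish by symmetry. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.1

**iii) implies i).** Let $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \mathbb P(f-g)^2<\delta^2\}$, and let $r_i$ be independent uniform signs. Since $\mathcal F$ is Donsker with bounded means, it is totally bounded in $L_2(\mathbb P)$ and
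$$
\lim_{\delta\to0}\limsup_N\mathbb E\Big\|N^{-1/2}\sum_ir_i\delta_{X_i}\Big\|_{\mathcal F_\delta}=0 \tag{5}
$$
(VW, Lemmas 2.3.6 and 2.3.11).

Given the $W_i$ and the sample, the $X_i$ are independent and $f(X_i)$ has mean $m_f(W_i)$. Also $|a_i|\le1/\pi_\star$. By conditional symmetrization and the contraction principle, the expected supremum over $\mathcal F_\delta$ of the first term in (3) is at most $2/\pi_\star$ times the expectation in (5).

For the second term, apply (2) to $\mathcal M$. The series converge almost everywhere, simultaneously for all $f$. If $h\in\mathcal F_\delta$, then $m_h=\sum_kc_ke_k$ with $\sum c_k^2\le\delta^2$ and $\sum c_k^2/\lambda_k\le4$. By (1), $\mathbb E(\mathbb Z_Ne_k)^2\le D$. Splitting the series at $K$ and using Cauchy-Schwarz gives
$$
\mathbb E\sup_{h\in\mathcal F_\delta}|\mathbb Z_Nm_h|\le\sqrt D\Big(\delta\sqrt K+2\Big(\sum_{k>K}\lambda_k\Big)^{1/2}\Big).
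$$
Let $\delta\to0$ and then $K\to\infty$. This proves asymptotic equicontinuity. The marginals are tight because $\mathbb E(\mathbb G_Nf)^2\le D\,\mathbb Pf^2$. Statement i) follows (VW, Theorem 1.5.7).

**i) implies ii).** This is Theorem 1.5.4 of VW.

**Construction satisfying a) to c).** The class $\{m_f/p\}$ is not Hilbert-Schmidt, since multiplication by $p$ preserves that property. Fix an integer $j\ge3$. Apply Lemma A.1 with $M=j^2$ and divide the resulting function by $j$. We obtain $\xi$ with
$$
\mathbb E[(\mu(\xi h))^2]\le\mu h^2/j^2,\qquad\sup_f|\mu(\xi m_f/p)|>j. \tag{6}
$$
Put $v_i=\xi(W_i)/\sqrt N$ and $\alpha=4/j^2$. By (4), with probability tending to one the $W_i$ are such that Lemma A.2 applies. In that case draw signs $s_i$ from its mixture. Otherwise draw independent uniform signs.

Given the signs, include the units independently with probabilities $p(W_i)+\pi_\star s_i$. For $1\le\#I\le3$, conditionally on the $W_i$,
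$$
\mathbb E\prod_{i\in I}(\epsilon_i-p(W_i))=\pi_\star^{\#I}\,\mathbb E\prod_{i\in I}s_i=0.
$$
This proves a), and regularity with $D=1/\pi_\star$.

The joint law of population and sample is within $\alpha+o(1)$, in total variation, of the law obtained by always using $\mathcal L$. Under the latter law and given $\xi$, the triples $(X_i,W_i,\epsilon_i)$ are iid with
$$
\mathbb E(\epsilon_i\mid X_i,W_i,\xi)=p(W_i)+\pi_\star\xi(W_i)/\sqrt N.
$$
Since $|a_if(X_i)|\le H(X_i)/\pi_\star$, Lindeberg's theorem applies. Jointly with $\sqrt N(\mathbb P_N-\mathbb P)$, the finite-dimensional limit of $\mathbb G_Nf$ is
$$
\mathbb Gf+\pi_\star\,\mu(\xi m_f/p).
$$
Here the Gaussian components have their joint limit law under Poisson sampling and are independent of $\xi$.

By (6), for each fixed $f$ the shift has second moment at most $\mathbb PH^2/j^2$. On the other hand, for each value of $\xi$ some $f$ has a shift exceeding $\pi_\star j$ in absolute value, while $\operatorname{Var}(\mathbb Gf)\le\mathbb PH^2/\pi_\star$. Chebyshev's inequality yields
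$$
\limsup_N\Pr\big(\|\mathbb G_N\|_{\mathcal F}\le\pi_\star j/2\big)\le\frac4{j^2}+\frac{4\,\mathbb PH^2}{\pi_\star^3j^2}.
$$
Finite-dimensional convergence is metrizable because $\mathcal F$ is countable. Letting $j=j(N)$ grow slowly enough therefore gives b) and c).

**ii) implies iii).** The construction shows that $\mathcal M$ is Hilbert-Schmidt. Apply ii) to Bernoulli sampling with parameter $1/2$, for which $\mathbb G_N=N^{-1/2}\sum_ir_i\delta_{X_i}$. Since $\|\mathbb P\|_{\mathcal F}<\infty$, the process $N^{-1/2}\sum_ir_i(\delta_{X_i}-\mathbb P)$ also has a tight limit. By the multiplier central limit theorem (VW, Theorem 2.9.2), this is equivalent to $\mathcal F$ being Donsker. ∎

**Proof of Corollary 4.1.** By (1), $N^{-1}\sum_ia_ih(W_i)\to0$ in mean for $h\in L_2(\mu)$. Since the $a_i$ are bounded, this extends to $h\in L_1(\mu)$. Moreover,
$$
a_i^2=(1/\pi_i-1)+a_i(1/\pi_i-2).
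$$
Thus the covariance of the first term in (3), conditional on the $W_i$ and the sample, converges in probability to that of $\mathbb G_0$. The conditional Lindeberg sums tend to zero in mean, because $f(X)-m_f(W)$ is square integrable. The conditional characteristic functions therefore converge in probability to those of $\mathbb G_0$.

The second term in (3) is a function of the conditioning variables, so the two terms converge jointly to independent limits. Theorem 4.1 supplies tightness. ∎

### A.3 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** For brackets $g^\pm$ as in Section 2.2.2,
$$
(Q-P)f\le(Q-P)g^++P(g^+-f)\le\|(Q-P)\varphi\|+P(g^+-g^-).
$$
The lower bracket gives the same bound for $(P-Q)f$. Since $\mathbb E\|(Q-P)\varphi\|^2\le\rho^2P\|\varphi\|^2$, the first assertion follows.

For the converse, let $d_Q$ have coordinates $(Q(x)-P(x))/\sqrt{P(x)}$ on the support of $P$. For $A\succeq0$, set
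$$
\Psi(A)=\sup\big\{\mathbb E\|Q-P\|_{\mathcal F}:\ Q\text{ finitely valued},\ \mathbb E\,d_Qd_Q^\top\preceq A\big\}.
$$
The supremum in the lemma is $V=\Psi(\rho^2I)$. The function $\Psi$ is finite and nondecreasing, and it is concave because laws can be mixed. It therefore has a supergradient $\Lambda\succeq0$ at the interior point $\rho^2I$.

Put $a=\rho^2\operatorname{tr}\Lambda$ and $b=V-a$. Every deterministic probability measure $Q$ on the support satisfies
$$
\|Q-P\|_{\mathcal F}\le\Psi(d_Qd_Q^\top)\le b+d_Q^\top\Lambda d_Q. \tag{7}
$$
Taking $Q=P$ shows that $b\ge0$.

Let $\psi(x)$ be column $x$ of $\Lambda^{1/2}$ divided by $\sqrt{P(x)}$. Then $P\|\psi\|^2=\operatorname{tr}\Lambda$, and $r:=\|(Q-P)\psi\|$ satisfies $r^2=d_Q^\top\Lambda d_Q$. Applying (7) to $P+t(Q-P)$ gives
$$
\|Q-P\|_{\mathcal F}\le\inf_{0<t\le1}(b/t+tr^2)\le b+2\sqrt b\,r.
$$
With $\varphi=2\sqrt b\,\psi$, it follows that, for each $f$,
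$$
\max_Q\min_{\|u\|\le1}(Q-P)(f-\langle u,\varphi\rangle)\le b.
$$
By the minimax theorem, a single $u$ works for all $Q$. Taking point masses shows that $g^+=Pf+b+\langle u,\varphi-P\varphi\rangle$ dominates $f$, and $P(g^+-f)=b$. The same argument for $-f$ gives a lower bracket. Hence
$$
\Phi_P(\rho)\le2\sqrt{ab}+2b\le(1+\sqrt2)(a+b)=(1+\sqrt2)V.\qquad∎
$$

**Proof of Lemma 4.2.** Let $E$ be the support of $\bar P$. The best constant $\lambda$ and the quantity $\mathbb E\|Q-\bar P\|_{\mathcal F}$ are continuous in the values of $Q$ and their probabilities, as long as the mean has support $E$. We may therefore assume that $Q$ is uniform on a finite list $(Q_b)_{b\in B}$ of rational probability vectors, still with $\lambda<1/n$. Repeating the list makes $\#B$ as large as we wish without changing the law of $Q$.

*Step 1: random labels.* Let $A$ be a finite set disjoint from $B$, and let $\sigma$ be a uniform random map from $A$ to $B$. Independently of $\sigma$, draw independent $\omega_b\sim Q_b$ for $b\in B$. Set
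$$
\omega_a=\omega_{\sigma(a)},\qquad a\in A. \tag{8}
$$
Denote by $\nu$ the law of $\omega\in E^{A\cup B}$, and by $\nu_\sigma$ its conditional law given $\sigma$. We claim that, for $\#B$ large and every $A$,
$$
\operatorname{Var}(\nu_\sigma h)\le\operatorname{Var}_\nu(h)/n\qquad\text{for all }h. \tag{9}
$$

The conditional expectation operators between functions of $\omega$ and functions of $\sigma$ are adjoint. It thus suffices to prove $\mathbb E[\mathbb E(k(\sigma)\mid\omega)^2]\le\mathbb Ek(\sigma)^2/n$ for centered $k$.

Given $(\omega_b)_{b\in B}$, let $\Pi$ be the orthogonal projection of $L_2(B)$, with the uniform measure, onto the functions of $b\mapsto\omega_b$. The pairs $(\sigma(a),\omega_a)$ are conditionally independent, so
$$
\mathbb E(k(\sigma)\mid\omega)=(\Pi^{\otimes A}k)(\sigma).
$$
We argue as in the tensorization of maximal correlation (Witsenhausen, 1975). Order $A$ and decompose $k=\sum_ak_a$ into martingale differences. Since $\Pi$ fixes constants and preserves means, the $\Pi^{\otimes A}k_a$ are again martingale differences. Therefore
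$$
\|\Pi^{\otimes A}k\|^2=\sum_a\|\Pi^{\otimes A}k_a\|^2\le\sum_a\|\Pi^{(a)}k_a\|^2,
$$
where $\Pi^{(a)}$ acts on coordinate $a$ only. Each $k_a$ is centered in that coordinate and does not depend on $\Pi$. It remains to show that $\mathbb E\|\Pi k\|^2\le\|k\|^2/n$ for every centered function $k$ on $B$.

For $x\in E$, put
$$
\hat p_x=\frac1{\#B}\sum_b\mathbb I\{\omega_b=x\},\qquad Y_x=\frac1{\#B}\sum_bk(b)\,\mathbb I\{\omega_b=x\}.
$$
Then $\|\Pi k\|^2=\sum_xY_x^2/\hat p_x$, with $0/0=0$, and $\operatorname{Var}Y_x\le\|k\|^2/\#B$. Let $g(x)=\mathbb EY_x/\bar P(x)$. Since $k$ is centered, the hypothesis on $Q$ gives
$$
\bar Pg^2=\frac1{\#B}\sum_bk(b)\,Q_bg\le\|k\|\,(\lambda\bar Pg^2)^{1/2}.
$$
Thus $\sum_x(\mathbb EY_x)^2/\bar P(x)\le\lambda\|k\|^2$.

Let $\mathcal E$ be the event that $\hat p_x\ge(1-\delta)\bar P(x)$ for all $x$. Using $\|\Pi k\|\le\|k\|$ outside $\mathcal E$, we obtain
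$$
\mathbb E\|\Pi k\|^2\le\Big[\frac1{1-\delta}\Big(\lambda+\frac1{\#B}\sum_x\frac1{\bar P(x)}\Big)+\Pr(\mathcal E^c)\Big]\|k\|^2.
$$
For fixed $\delta>0$, $\Pr(\mathcal E^c)\to0$ as $\#B\to\infty$. Choosing $\delta$ small and then $\#B$ large proves (9).

*Step 2: the design.* Choose $N$ so that $N\nu(\omega)$ is an integer at least $n$ for every $\omega$ in the support of $\nu$. Divide the population into strata of these sizes, and let $\omega(i)$ be the stratum of unit $i$.

Draw $\sigma$, and then $n$ independent labels from $\nu_\sigma$. In each stratum, take a simple random sample whose size is the number of times its label was drawn. The resulting design has fixed size $n$, and $\pi_i=n/N$.

Write any study variable as $y_i=h(\omega(i))+e_i$, where the $e_i$ sum to zero within each stratum. Given the labels drawn, the sample mean of $e$ is centered. Its overall variance is at most $(nN)^{-1}\sum_ie_i^2$, since sampling without replacement does not increase variance. By (9), the sample mean of $h(\omega(i))$ has variance at most
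$$
\operatorname{Var}_\nu(h)/n+\operatorname{Var}(\nu_\sigma h)\le2\operatorname{Var}_\nu(h)/n.
$$
The two means are uncorrelated, which proves the variance bound.

*Step 3: indistinguishable populations.* For $c\in A\cup B$, consider the population $X_i^c=\omega(i)_c$. Its empirical measure is $Q_c$ if $c\in B$, and $\bar P$ if $c\in A$. By (8), the populations $X^a$ and $X^{\sigma(a)}$ agree on the whole sample.

Fix an estimator, and let $L_c$ be its loss for population $X^c$, truncated at $\Delta$. The triangle inequality gives
$$
L_a+L_{\sigma(a)}\ge\|Q_{\sigma(a)}-\bar P\|_{\mathcal F}.
$$
Average over $a$ and take expectations. The frequencies $w_b=\#\sigma^{-1}(b)/\#A$ satisfy $\mathbb E\sum_b|w_b-1/\#B|\le\sqrt{\#B/\#A}$. Hence
$$
\mathbb E\|Q-\bar P\|_{\mathcal F}\le\frac1{\#A}\sum_a\mathbb EL_a+\frac1{\#B}\sum_b\mathbb EL_b+\Delta\sqrt{\frac{\#B}{\#A}}.
$$
Each average is at most the maximal risk of the estimator. Since (9) holds for every $A$, we may make the last term as small as required. ∎

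### A.4 Proof of Theorem 4.2

For $x,y\in\mathcal X$, let $P=(\delta_x+\delta_y)/2$ and $Q=P\pm\rho(\delta_x-\delta_y)/2$, with a uniform sign. This is a $\rho$-perturbation with mean $P$. By Lemma 4.1,
$$
\Phi(\rho)\ge\rho\Delta/2. \tag{10}
$$

**Upper bound.** Now write $P=\mathbb P_N$, $Z=\mathbb P_N^\pi1$ and $L=\|\widehat{\mathbb P}_N-P\|_{\mathcal F}\le\Delta$. For an upper bracket $g^+$,
$$
Z(\widehat{\mathbb P}_N-P)f=\mathbb P_N^\pi(f-Pf)\le\mathbb P_N^\pi(g^+-Pg^+)+Z\,P(g^+-f).
$$
Together with the corresponding bound for lower brackets, this gives
$$
ZL\le\|(\mathbb P_N^\pi-P)(\varphi-P\varphi)\|+Z\beta_P(\varphi).
$$
Since $\mathbb EZ=1$, inequality (1) yields $\mathbb E(ZL)\le\Phi_P(\rho)$. Also
$$
\mathbb E[(1-Z)L]\le\Delta\,\mathbb E(1-Z)_+=\tfrac\Delta2\,\mathbb E|1-Z|\le\rho\Delta/2.
$$
Adding these bounds and using (10) proves i).

**Lower bound.** Let $V$ be the supremum of $\mathbb E\|Q-P\|_{\mathcal F}$ over all $P$ and their finitely valued $\rho$-perturbations. Let $V_0$ be the corresponding supremum of $\mathbb E\|Q-\mathbb EQ\|_{\mathcal F}$.

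For any such pair, $|(\mathbb EQ-P)f|\le\rho\operatorname{Var}_P(f)^{1/2}\le\rho\Delta/2$. Thus $V_0\ge V-\rho\Delta/2$. The two-point example gives $V_0\ge\rho\Delta/2$. By Lemma 4.1,
$$
V_0\ge\frac V2\ge\frac{\Phi(\rho)}{2(1+\sqrt2)}.
$$
Choose a pair nearly attaining $V_0$, and set $Q'=\frac35P+\frac25Q$. Its mean satisfies $\bar P\ge\frac35P$, so
$$
\operatorname{Var}(Q'g)\le\tfrac4{25}\rho^2P(g-\bar Pg)^2\le\tfrac4{15}\rho^2\operatorname{Var}_{\bar P}(g).
$$
As $n\le3/\rho^2$, Lemma 4.2 applies to $Q'$. It gives a lower bound arbitrarily close to $V_0/5$. Since $10(1+\sqrt2)<25$, this proves ii). ∎

### A.5 Proof of Theorem 4.3

For a Hilbertian class, $\Phi_P(\rho)\le\gamma\rho$ and $\Delta\le2\gamma$. Part i) follows from the first inequality of Theorem 4.2 i), whose proof holds for all $\rho\ge0$.

For ii), fix $x_0\in\mathcal X$, and put $\tilde f=f-f(x_0)$ and $\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$. We first show that $\tau_P(\tilde{\mathcal F})$ is unbounded over finitely supported $P$.

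Suppose that it is always less than $C$. For a finite set $E$, let $\mathcal K_E$ be the convex set of matrices $k$ on $E$ with $k\succeq\tilde f\tilde f^\top$ for all $f$. Given $P$ on $E$, apply the bound to the average of $P$ and the uniform measure. The Gram matrix of the resulting $\varphi$ belongs to $\mathcal K_E$ and satisfies $\sum_xP(x)k(x,x)\le2C^2$. By the minimax theorem, some $k\in\mathcal K_E$ has all its diagonal entries at most $3C^2$.

Tychonoff's theorem then gives a bounded kernel on $\mathcal X$ whose restriction to every finite $E$ lies in $\mathcal K_E$. This says that each $\tilde f$ is in the unit ball of its reproducing kernel Hilbert space. So $\mathcal F$ is Hilbertian, a contradiction.

*The design.* Fix $M$, choose $P$ with $\tau_P(\tilde{\mathcal F})>M$, and take $\xi$ from Lemma A.1. Let $K=2^m$, and choose $x_1,\dots,x_K$ in the support of $P$ with empirical measures converging to $P$. By (4), for large $K$, Lemma A.2 applies with $v_b=\xi(x_b)/(3\sqrt K)$ and $\alpha=1/2$. By Jensen's inequality, its signs satisfy, for large $K$,
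$$
\mathbb E\sup_f\Big|K^{-1/2}\sum_bs_b\tilde f(x_b)\Big|\ge M/6. \tag{11}
$$

The $N=K^2$ units are the pairs $(b,z)$ with $b\le K$ and $z\in\mathbb F_2^m$. Draw $J$ uniformly in $\mathbb F_2^m$, independently of $s$, and put $\chi(z)=(-1)^{J\cdot z}$. Select $(b,z)$ when $s_b\chi(z)=1$. These signs are pairwise uncorrelated and their joint law is symmetric. Any three of them are therefore independent and uniform.

*The prior.* Let $U_b$ and $V_z$ be independent standard Gaussian variables. Give unit $(b,z)$ the value $x_b$ if $U_b+V_z>0$, and $x_0$ otherwise. Condition on $(s,J)$ with $J\ne0$, and set
$$
\zeta=\frac1{\sqrt{2K}}\Big(\sum_bs_bU_b-\sum_z\chi(z)V_z\Big).
$$
The correlation of $\zeta$ with $U_b+V_z$ is zero for sampled units. Hence $\zeta$ is independent of the observations. For each $b$ there are $K/2$ unsampled units, and for these the correlation is $s_b/\sqrt K$. The arcsine formula gives, for any estimator $T$,
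$$
\mathbb E\big[\operatorname{sign}(\zeta)\,(\mathbb P_N-T)f\mid s,J\big]=\frac{\arcsin(K^{-1/2})}{2\pi K}\sum_bs_b\tilde f(x_b).
$$
The left side is bounded in absolute value by the conditional risk. Taking the supremum over $f$, averaging and using (11), we obtain $\sqrt N\,\mathcal R(R_N)\ge(1-1/K)M/(12\pi)$. Let $M$ grow slowly with $m$. The last assertion of the theorem follows because $\rho_{R_N}=N^{-1/2}$. ∎

### A.6 Proof of Corollary 4.2

Put $\rho=n^{-1/2}$. By Theorem 4.2, it suffices to estimate $\Phi(\rho)$. For the lower bounds we exhibit perturbations and apply Lemma 4.1. Constants $c,C>0$ depend only on $d$.

**Orthants, upper bound.** Fix $P$ and let $K=\lceil1/\rho\rceil$. In each coordinate, take the open and closed half-lines ending at the quantiles of orders $j/K$, together with $\emptyset$ and $\mathbb R$. This chain brackets every lower half-line within mass $1/K$.

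Group its successive differences into dyadic blocks, and let $\ell\le C\log(2K)$ be the number of dyadic levels. Each member of the chain is a disjoint union of at most $\ell$ blocks, and each point lies in at most $\ell$ blocks. Let $\varphi$ be $\sqrt\ell$ times the vector of block indicators. Then $\|\varphi\|\le\ell$, and each member of the chain is $\langle u,\varphi\rangle$ with $\|u\|\le1$. Tensor products give $\Phi_P(\rho)\le\rho\ell^d+d/K$.

**Orthants, lower bound.** Now let $K=\lfloor\rho^{-1/d}\rfloor$, and let $U$ be uniform on $\{1,\dots,K\}^d$. Set $x_*=(K+1,\dots,K+1)$ and $P=(U+\delta_{x_*})/2$. By Hilbert's inequality, the matrix
$$
A_{t,x}=\prod_{l=1}^d\frac1{\pi(t_l-x_l+1/2)}
$$
has norm at most one. For $t\sim U$, put
$$
Q=P+\frac\rho2\sum_xA_{t,x}(\delta_x-\delta_{x_*}).
$$
This is a probability measure because $|A_{t,x}|\le1$ and $\rho K^d\le1$. It is a $\rho$-perturbation, since
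$$
\mathbb E[((Q-P)g)^2]\le\tfrac{\rho^2}4\,U(g-g(x_*))^2\le\rho^2Pg^2.
$$
Finally, $(Q-P)(-\infty,t]\ge\frac\rho2\prod_l\pi^{-1}\log(1+t_l)$, whose expectation is at least $c\rho\log^d(1+K)$. This proves i).

For Remark 4.1, take $d=1$ and any $K$. Suppose that $\varphi$ represents the half-lines under the uniform law $\mu$, and let $\bar\varphi(x)$ be its average over $((x-1)/K,x/K]$. Then
$$
c\log(1+K)\le\mathbb E\sum_{x\le t}A_{t,x}\le\mathbb E\Big\|\sum_xA_{t,x}\bar\varphi(x)\Big\|\le(\mu\|\varphi\|^2)^{1/2}.
$$
The class is therefore not Hilbert-Schmidt.

**Half-spaces, upper bound.** We use the cutting theorem (Chazelle and Friedman, 1990; see Matoušek, 1992, for the weighted form). Given finitely many hyperplanes in $\mathbb R^d$ with weights summing to one, and $0<\varepsilon\le1$, the space can be divided into at most $C\varepsilon^{-d}$ possibly unbounded simplices, the interior of each meeting hyperplanes of total weight at most $\varepsilon$.

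Associate with each support point $(x,t)\in\mathbb R^{d-1}\times\mathbb R$ the hyperplane $\{(a,b):t=a\cdot x+b\}$, weighted by $P$. As $(a,b)$ ranges over the interior of one simplex, the sets $\{t\le a\cdot x+b\}$ lie in a bracket of mass at most $\varepsilon$. So do their complements. By a small perturbation, every closed half-space has the same trace on the support as one of these sets. Hence $C\varepsilon^{-d}$ brackets of mass at most $\varepsilon$ cover the class.

Choose such covers for $\varepsilon=2^{-j}$, $0\le j\le J$, using the single bracket $[0,1]$ for $j=0$. Give each bracket at level $j\ge1$ a parent at level $j-1$ with which it shares a member of the class. Let $\mathcal G_j$ consist of the differences between corresponding endpoints of brackets and their parents. It has at most $C2^{jd}$ elements, each of squared $L_2(P)$ norm at most $3\cdot2^{-j}$. Using them as the coordinates of $\varphi$ gives $\tau_P(\mathcal G_j)\le C2^{j(d-1)/2}$.

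The functional $\tau_P$ is subadditive for sums of classes: use $(\varphi_1/\sqrt\theta,\varphi_2/\sqrt{1-\theta})$ and optimize over $\theta\in(0,1)$. Up to constants, the endpoints at level $J$ lie in $\mathcal G_1+\dots+\mathcal G_J$. For $d\ge2$, it follows that
$$
\Phi_P(\rho)\le C\rho\,2^{J(d-1)/2}+2^{-J}.
$$
Choose $2^{-J}$ of order $\rho^{2/(d+1)}$.

**Half-spaces, lower bound.** We use a Fourier argument of the kind found in discrepancy theory (Beck and Chen, 1987). Choose a smooth $\chi$ supported in $[-1,1]$, with $\chi^{(d-1)}(0)\ne0$, such that $\psi=\chi^{(d)}$ satisfies $|\psi|\le1$. Then $\int\psi=0$, $\int_{-\infty}^0\psi\ne0$ and $|\hat\psi(u)|^2\le C|u|^{d-1}$.

Let $P$ be uniform on $[0,1]^{d-1}\times[-1,d+1]$. For $0<\varepsilon\le1$ and $(a,b)$ uniform on $[0,1]^d$, let $Q$ have $P$-density
$$
1+\psi\big((t-a\cdot x-b)/\varepsilon\big).
$$
It is a probability measure, and $|(Q-P)\{t\le a\cdot x+b\}|=c\varepsilon$.

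Extend $g\in L_2(P)$ by zero, and set $I(a,b)=\int g(x,t)\,\psi((t-a\cdot x-b)/\varepsilon)\,dx\,dt$. Its Fourier transform in $b$ is $\varepsilon\hat\psi(-\varepsilon u)\,\hat g(-ua,u)$. Plancherel's theorem and the substitution $y=-ua$ give
$$
\int_{\mathbb R^d}I(a,b)^2\,da\,db\le C\int\frac{\varepsilon^2|\hat\psi(\varepsilon u)|^2}{|u|^{d-1}}\,|\hat g(y,u)|^2\,dy\,du\le C\varepsilon^{d+1}Pg^2.
$$
Thus the perturbation inequality holds with $\varepsilon=c\rho^{2/(d+1)}$.

To obtain finite supports, push $P$ and $Q$ forward to the centers of a fine grid. The perturbation inequality is preserved. Since the densities are bounded, half-space probabilities change uniformly by an amount tending to zero with the mesh. This proves ii).

**Lines.** Let $q$ be a power of two, $P$ uniform on $\mathbb F_q^2$, and $Q$ uniform on a uniformly chosen line of that plane. Two conditionally independent draws from $Q$ coincide with probability $1/q$, and otherwise form a uniform pair of distinct points. For $Pg=0$,
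$$
\mathbb E(Qg)^2=\Big(\frac1q-\frac{1-1/q}{q^2-1}\Big)Pg^2=\frac{Pg^2}{q+1}.
$$
So $Q$ is a $\rho$-perturbation for all large $q$, while $\|Q-P\|_{\mathcal F}\ge1-1/q$. Hence $\Phi(\rho)\ge1$, which proves iii). ∎
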